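\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rflat}{R_{\mathrm{flat}}}
\newcommand{\vol}{\mathrm{vol}}

\title{The Cost of Vector-Valued Function Estimation\\ in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every norm on the output space we determine, up to logarithms, how much more complex a vector-valued class can be under a Lipschitz loss than under one linear read-out per example. The factor is the largest norm of a random vector with uniformly subgaussian marginals. Every convex loss which generates the norm attains it, and for a suitable Lipschitz loss no algorithm avoids it. For a norm on $\R^T$ with Dvoretzky dimension $k$, the order of the factor lies between $\sqrt{k}$ and $(kT)^{1/4}$, and both extremes occur.
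\end{abstract}

\section{Introduction}

This paper is about the statistical price of coupling many outputs through one loss. In multi-task learning each example is scored by a single component of a function $f:\mathcal{X}\to\R^T$. In multi-category learning the loss depends on the whole vector. Maurer and Pontil \cite{MP} analysed the two problems side by side. For the classes they consider, the two bounds differ by a factor $\theta=\sqrt T$, which arises from treating the loss as Lipschitz in the Euclidean norm. We ask what the factor should be when the class is arbitrary and the loss is Lipschitz in any given norm.

Let $E=(\R^T,\|\cdot\|)$ have dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. We look for the smallest $\Theta$ such that
\[
\E\sup_{f\in\F}\sum_{i=1}^N\epsilon_i h_i(f(x_i))\;\le\;\Theta\max_{\sum_i\|u_i\|_*^2\le N}\ \E\sup_{f\in\F}\sum_{i=1}^N\epsilon_i\ip{u_i}{f(x_i)}
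\]
holds for all classes $\F$, all samples and all $1$-Lipschitz functions $h_i:E\to\R$. The $\epsilon_i$ are independent Rademacher variables. The right hand side is the complexity of a multi-task problem, in which example $i$ is given the task $u_i$.

The paper makes two contributions.
\begin{itemize}
\item We identify $\Theta$ for every norm, up to logarithmic factors. The lower bound holds for each individual convex loss which generates the norm. A variant of it holds for all learning algorithms.
\item We relate the answer to the geometry of $E$. A Euclidean subspace of dimension $k$ forces a factor of order $\sqrt k$, and one might expect this to be the only obstruction. Up to logarithms this is true for unconditional norms and for orthogonally invariant matrix norms. In general it fails by a power of $T$, which we determine.
\end{itemize}

Our main result is that, once $N$ exceeds a constant multiple of $\theta(E)^2\ln(eT)$,
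\[
c\,\theta(E)\;\le\;\Theta\;\le\;C\,\theta(E)\,\ln(e\theta(E))\,\ln(eN).
\]
Here $\theta(E)$ is the largest radius of a sphere in $E$ which carries a random vector $\xi$ with $\E\exp(\ip{u}{\xi}^2)\le e$ for all $u\in B_*$. This number involves no function class, loss or sample. It is of order $\sqrt T$ for the Euclidean norm, $\sqrt{\ln T}$ for the multi-class hinge and soft-max losses, and $T^{1/4}$ for the operator norm on square matrices. Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

Section \ref{sec:2} introduces the complexities and states the upper and lower bounds. Section \ref{sec:3} evaluates $\theta(E)$, first in examples and then in terms of Euclidean subspaces. The theorems are proved in the appendix.

\subsection{Previous Work}

For Euclidean Lipschitz losses, the loss can be removed with Slepian's inequality \cite{Lei15} or with the contraction inequality of Maurer \cite{Maurer}, on which \cite{MP} is built. A version with stable variables is given in \cite{ZV}. Schliserman and Koren \cite{SK}, following \cite{Feldman,MS}, showed that the resulting factor $\sqrt T$ is necessary, up to logarithms, for empirical risk minimization with linear predictors.

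For the maximum norm, better bounds were obtained by Lei et al.\ \cite{Lei19}, Foster and Rakhlin \cite{FR} and Reeve and Kab\'an \cite{RK}. These pass through covering numbers and fat-shattering dimensions, and they involve scalar complexities on worst-case samples. Our bound applies to all norms and uses a single read-out for each example of the given sample.

Several of our tools are classical. The number $\theta(E)$ is an exponential Orlicz version of the summing norms of the identity of $E$. Such norms were studied in \cite{Geiss}, and a related comparison of weak and strong moments appears in \cite{LN}. Lemma \ref{lem:dom} is Pietsch's domination argument \cite{Pietsch}. The method of counting shattered cells by repeated splitting is due to \cite{Pajor,ABCH,MV}. The choice of a splitting level and the comparison of cells with volume follow Rudelson and Vershynin \cite{RV}. What we add to this method is a count in which each example is used at most once, and in which read-outs of very different rarity are treated together.

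\section{Losses and Linear Read-Outs}\label{sec:2}

We compare the following quantities.

\begin{definition}
Let $\F$ be a class of functions $f:\mathcal{X}\to E$, let $\x\in\mathcal{X}^N$, and let $h=(h_1,\dots,h_N)$ be real functions on $E$. Set
\[
R(h\circ\F,\x)=\frac1N\,\E\sup_{f\in\F}\sum_{i=1}^N\epsilon_ih_i(f(x_i)).
\]
For $u=(u_1,\dots,u_N)$, regarded as a sequence of linear functions, set
\[
\Rlin(\F,\x)=\sup_{\sum_i\|u_i\|_*^2\le N}R(u\circ\F,\x),\qquad
\Rflat(\F,\x)=\sup_{\max_i\|u_i\|_*\le 1}R(u\circ\F,\x).
\]
\end{definition}

A single function $h$ is identified with the constant sequence $(h,\dots,h)$.

\subsection{Multi-Category Learning}

Suppose that the losses $\ell_y:E\to[0,1]$ are $L$-Lipschitz and that the pairs $(x_i,y_i)$ are i.i.d. Put $h_i=\ell_{y_i}/L$. By the standard argument \cite{BM}, with probability at least $1-\delta$ every $f\in\F$ satisfies
\[
\E\,\ell_y(f(x))\le\frac1N\sum_{i=1}^N\ell_{y_i}(f(x_i))+2L\,R(h\circ\F,\x)+3\sqrt{\frac{\ln(2/\delta)}{2N}}.
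\]

A Lipschitz function $h$ has a smallest seminorm in which it is $1$-Lipschitz, namely $\|v\|_h=\sup_z|h(z+v)-h(z)|$. We say that $h$ \emph{generates} this seminorm. After factoring out its kernel we may take it to be a norm. Every norm generates itself. The multi-class hinge loss and the soft-max loss with label $y$ both generate $\max_t|v_t-v_y|$, which is the maximum norm in dimension $T-1$.

\subsection{Multi-Task Learning}

The quantity $R(u\circ\F,\x)$ is convex in each $u_i$. For the maximum norm we may therefore take $u_i$ to be a multiple of a coordinate vector. Then $\Rflat$ is the largest value of the complexity $R_I$ of \cite{MP} over all partitions $I$ of the examples into $T$ tasks. In $\Rlin$ the examples may also carry weights of mean square one.

For any norm, a weight $a$ can be imitated by repeating the example $\lceil a^2\rceil$ times. By Khintchine's inequality, $\Rlin$ is thus at most $2\sqrt2$ times the largest Rademacher complexity, on $N$ points, of the scalar class $(x,u)\mapsto\ip{u}{f(x)}$ with $u\in B_*$.

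\subsection{The Factor Between Them}

\begin{definition}
A random vector $\xi$ in $E$ is \emph{admissible} if $\E\exp(\ip{u}{\xi}^2)\le e$ for all $u\in B_*$. We write $\theta=\theta(E)$ for the largest $\rho$ such that some admissible $\xi$ satisfies $\|\xi\|=\rho$ almost surely.
\end{definition}

We always have $1\le\theta\le\sqrt T$. The restriction to spheres is only a convenience, because every admissible vector satisfies $\E\|\xi\|^2\le2\theta^2$. Both facts are shown in Appendix \ref{app:theta}.

\begin{theorem}\label{thm:upper}
For every norm, every class $\F$, every sample $\x$ and all $1$-Lipschitz functions $h_1,\dots,h_N$,
\[
R(h\circ\F,\x)\le C\,\theta\,\ln(e\theta)\,\ln(eN)\;\Rlin(\F,\x).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $h$ be any convex function which generates the norm of $E$.
\begin{enumerate}
\item[(i)] If $N\ge C\theta^2\ln(eT)$, there are $\F$ and $\x$ with
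$R(h\circ\F,\x)\ge c\,\theta\,\Rlin(\F,\x)>0$.
\item[(ii)] If $N\ge CT^2\ln(eT)$, there are $\F$ and $\x$ with
$R(h\circ\F,\x)\ge c\sqrt T\,\Rflat(\F,\x)>0$.
\item[(iii)] Let $M$ be an integer with $\theta^2\ln(256NT)\le\ln M\le N$. There are a class $\F$ and $M$ distributions on $\mathcal{X}\times\R$, with a common marginal on $\mathcal{X}$, such that
\[
\E\,\Rlin(\F,\x)\le9\sqrt{\frac{\ln M}{N}},
\]
while for the loss $\ell_y(v)=\big|\|v\|-y\big|$ every algorithm has expected excess risk at least $(\theta/12)\sqrt{(\ln M)/N}$ under one of these distributions. The algorithm may be randomized, and its output need not belong to $\F$.
\end{enumerate}
\end{theorem}

We draw four conclusions.
\begin{enumerate}
\item Every convex Lipschitz loss has its own optimal factor. Up to logarithms it equals $\theta$ of the norm which the loss generates. Non-convex losses with the same Lipschitz norm are no worse, again up to logarithms.
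\item The upper bound depends on $T$ only through $\theta$, and it needs no bound on the range of the functions.
\item The weights in $\Rlin$ are essential. Without them a factor of order $\sqrt T$, as in \cite{MP}, is necessary for \emph{every} norm, even for the hinge loss.
\item By (iii), the factor is a property of learning with Lipschitz losses. It is not caused by the use of uniform convergence.
\end{enumerate}

\noindent{\it Idea of proof for Theorem \ref{thm:upper}.}
By duality there is one distribution of read-outs which detects every unit vector. For some level $p$, depending on the vector, a random read-out has size at least $\sqrt p/(2\theta)$ with probability at least $2^{-p}$. Such a read-out takes about $p$ bits to name.

Suppose that the loss class shatters $d$ examples. We construct $e^{cd}$ different shattered configurations of read-outs, each of which uses an example at most once. The squared gap of a read-out is proportional to the number of bits needed to name it, and the sum of the squared gaps in a configuration is controlled by $\Rlin$. All configurations therefore have short descriptions, and this bounds $d$.

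\section{Specific Norms}\label{sec:3}

We first compute $\theta$ directly, and then compare it with the dimension of Euclidean subspaces. The Euclidean norm is written $|\cdot|$. For a centered Gaussian vector $G\ne0$ in $E$, let $\sigma(G)^2=\max_{u\in B_*}\E\ip{u}{G}^2$.

\subsection{Vector and Matrix Norms}

The vector $\sqrt{3/8}\,G/\sigma(G)$ is admissible, so
\begin{equation}\label{eq:gauss}
\theta\ge c\,\E\|G\|/\sigma(G).
\end{equation}
In the other direction, for admissible $\xi$ and finite $U\subset B_*$, Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_{u\in U}\ip{u}{\xi}^2\le1+\ln|U|.
\end{equation}
These two inequalities yield the following orders of magnitude.

\begin{center}
\begin{tabular}{ll}
\toprule
Norm & Order of $\theta$\\
\midrule
$\ell_p$, $1\le p\le2$ & $\sqrt T$\\
$\ell_p$, $2\le p\le\infty$ & $T^{1/p}\sqrt{\min\{p,\ln(eT)\}}$\\
sum of the $s$ largest absolute entries & $\sqrt{s\ln(eT/s)}$\\
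Schatten $p$-norm on $m\times m$ matrices, $2\le p\le\infty$ & $m^{1/2+1/p}$\\
\bottomrule
\end{tabular}
\end{center}

All the lower bounds are \eqref{eq:gauss} for a standard Gaussian vector. In the first row the upper bound is $\theta\le\sqrt T$. In the second, use $\E|\xi_t|^p\le(C\sqrt p)^p$, or \eqref{eq:max} with the coordinate vectors. In the third, use \eqref{eq:max} with the sign vectors which have $s$ nonzero entries. In the last, bound the norm by $m^{1/p}$ times the operator norm and use rank-one matrices built from a $1/4$-net of the sphere.

As an illustration, consider the class of linear maps with Hilbert--Schmidt norm at most $B\sqrt T$, studied in \cite{MP}, on $N=nT$ inputs from the unit ball. If $\|\cdot\|\le|\cdot|$, the Cauchy--Schwarz inequality gives $\Rlin\le B/\sqrt n$. Up to logarithms, Theorem \ref{thm:upper} then replaces the bound $B\sqrt{T/n}$ by $B\theta/\sqrt n$.

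\subsection{Norms with Symmetries}

The \emph{Dvoretzky dimension} $k=k(E)$ is the largest dimension of a subspace of $E$ at Banach--Mazur distance at most $2$ from a Euclidean space. The Dvoretzky--Milman theorem in its Gaussian form \cite[Chapter 4]{Pisier} states that every centered Gaussian vector satisfies
\begin{equation}\label{eq:DM}
\E\|G\|\le C\sqrt k\,\sigma(G).
\end{equation}
Conversely, a standard Gaussian vector on such a subspace has $\E\|G\|\ge c\sqrt k\,\sigma(G)$. By \eqref{eq:gauss}, $\theta\ge c\sqrt k$ for every norm. For the norms most common in practice this is nearly an equality.

\begin{theorem}\label{thm:sym}
If the norm is invariant under changes of sign of the coordinates, then $\theta\le C\sqrt k\,\ln(eT)$. If it is a norm on $m\times m$ matrices which is invariant under left and right multiplication by orthogonal matrices, then $\theta\le C\sqrt{k\ln(em)}$.
\end{theorem}

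\subsection{General Norms}

Talagrand's comparison theorem (see \cite{vH}) dominates subgaussian vectors by Gaussian ones, which suggests that $\theta$ is always of order $\sqrt k$. That theorem, however, requires subgaussian increments with respect to a Euclidean metric. Admissibility controls the increments only in the dual norm, and the difference can be large.

\begin{theorem}\label{thm:geom}
Every norm on $\R^T$ satisfies
\[
c\sqrt k\le\theta\le C\,(kT)^{1/4}.
\]
For every $T$ and every $\kappa$ with $\ln(eT)\le\kappa\le T$, there is a norm on $\R^T$ with $k\le C\kappa$ and $\theta\ge c\,(\kappa T)^{1/4}$.
\end{theorem}

We note two consequences.
\begin{enumerate}
\item The factor $\theta$ has the full order $\sqrt T$ if and only if $k$ is proportional to $T$.
\item There are norms with $k$ of order $\ln T$, the least that Dvoretzky's theorem allows, for which $\theta\ge cT^{1/4}$. Their Dvoretzky dimension has the same order as that of the maximum norm, but learning under them can be polynomially more expensive.
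\end{enumerate}

\section{Conclusion}

The passage from one linear read-out per example to a loss on the whole output vector costs a factor $\theta(E)$, up to logarithms. This holds for every norm and for every convex loss which generates it. Euclidean subspaces explain the factor when the norm has enough symmetry, but not in general.

Our upper and lower bounds differ by $\ln(e\theta)\ln(eN)$, and we do not claim that these logarithms are optimal. The first comes from the choice of a splitting level and the second from an entropy integral. The lower bound for all algorithms uses a non-convex loss, so for convex losses our results concern uniform estimation only. It would be useful to evaluate $\theta$ for losses from structured prediction, whose dual balls are combinatorial polytopes.

\appendix
\section{Appendix}

We first establish the properties of $\theta$, and then prove the theorems in the order in which they were stated. We use two standard facts without comment. A subset of the unit ball of a $D$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2/\delta)^D$ points. The expected maximum of $M$ Gaussian or Rademacher sums, each of variance at most $\sigma^2$, is at most $\sigma\sqrt{2\ln M}$.

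\subsection{Properties of the Factor}\label{app:theta}

By John's theorem, after a linear change of coordinates we have $\|v\|\le|v|$ and $|u|\le\|u\|_*$ for all $v,u$, and there is a random vector $J$ with
\begin{equation}\label{eq:john}
\|J\|=\|J\|_*=1,\qquad T\,\E\ip{J}{v}^2=|v|^2\quad\text{for all }v.
\end{equation}
An admissible $\xi$ has $\E\ip{u}{\xi}^2\le1$ on $B_*$, so \eqref{eq:john} gives $\E\|\xi\|^2\le T$. A constant unit vector is admissible. Hence $1\le\theta\le\sqrt T$. The maximum defining $\theta$ is attained, by weak compactness of the probability measures on the unit sphere.

\begin{lemma}\label{lem:dom}
There is a probability measure $\nu$ on $B_*$ with the following property. For every $v\in E$ there is an integer $p$ with $1\le p\le4\theta^2$ and
\[
\nu\Big\{u:|\ip{u}{v}|\ge\frac{\sqrt p}{2\theta}\|v\|\Big\}\ge2^{-p}.
\]
Moreover, every admissible $\xi$ satisfies $\E\|\xi\|^2\le2\theta^2$.
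\end{lemma}

\begin{proof}
Let $\mu$ be a probability measure on the unit sphere. For $\rho>\theta$ we have $\max_{u\in B_*}\int\exp(\rho^2\ip uv^2)\,d\mu(v)>e$. Let $\rho\downarrow\theta$ and apply the minimax theorem for a continuous kernel on a product of compact spaces. We obtain $\nu$ with
\begin{equation}\label{eq:dom}
\int\exp(\theta^2\ip uv^2)\,d\nu(u)\ge e\qquad\text{whenever }\|v\|=1.
\end{equation}
Fix a unit vector $v$ and put $X=\theta^2\ip uv^2$. If $\nu\{X\ge p/4\}<2^{-p}$ for all $p\ge1$, then
\[
\int e^X d\nu\le e^{1/4}+\sum_{p\ge1}\big(e^{(p+1)/4}-e^{p/4}\big)2^{-p}<2,
\]
contrary to \eqref{eq:dom}. So some $p$ has $\nu\{X\ge p/4\}\ge2^{-p}$. Since $X\le\theta^2$, this $p$ is at most $4\theta^2$.

If $\|v\|\ge\theta$, then \eqref{eq:dom} and convexity give $\int(\exp(\ip uv^2)-1)\,d\nu\ge(e-1)\|v\|^2/\theta^2$. Taking $v=\xi$ and expectations, we get $\E\big[\|\xi\|^2\mathbf 1\{\|\xi\|\ge\theta\}\big]\le\theta^2$. This proves the last claim.
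\end{proof}

\subsection{The Upper Bound}

For $Y\subset E^d$ define
\[
W(Y)=\sup_{\sum_i\|u_i\|_*^2\le1}\E\sup_{y\in Y}\sum_{i=1}^d\epsilon_i\ip{u_i}{y_i}.
\]
The main step is the following statement, in which no loss function appears.

\begin{theorem}\label{thm:shatter}
Let $\Delta>0$, and let $Y=\{y^\omega:\omega\in\{0,1\}^d\}\subset E^d$ satisfy $\|y_i^\omega-y_i^{\omega'}\|\ge\Delta$ whenever $\omega_i\ne\omega_i'$. Then
\[
\Delta\sqrt d\le C\,\theta\ln(e\theta)\,W(Y).
\]
\end{theorem}

\begin{proof}
We call the indices $1,\dots,d$ rows. Put
\[
P=\lfloor4\theta^2\rfloor,\qquad L=\lceil\log_2(2P+10)\rceil,\qquad\gamma=\frac{\Delta}{4\theta(L+1)}.
\]

\medskip\noindent{\em Choosing the read-outs.}
For each row $i$ and each level $p\le P$, let $U_{ip}$ be the set of values in $32\cdot2^p$ independent draws from $\nu$. A \emph{probe} is a triple $j=(i,p,u)$ with $u\in U_{ip}$. Its level is written $p_j$, and its value at $\omega$ is
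\[
g_j(\omega)=\frac{\ip{u}{y_i^\omega}}{\gamma\sqrt p}.
\]
The probe \emph{resolves} the pair $(\omega,\omega')$ if $|g_j(\omega)-g_j(\omega')|\ge2(L+1)$. A row resolves the pair if one of its probes does.

By Lemma \ref{lem:dom}, a row with $\omega_i\ne\omega_i'$ fails to resolve the pair with probability at most $e^{-32}$, independently of the other rows. The probability that more than $d/8$ such rows fail is at most $2^de^{-4d}$. There are $4^d$ pairs and $8e^{-4}<1$. We can therefore fix the probes so that
\begin{equation}\label{eq:resolve}
\text{each pair is resolved by all but at most $d/8$ of the rows in which it differs.}
\end{equation}

A \emph{cut} is a pair $(j,m)$ of a probe and an integer. Its two \emph{sides} are the sets $\{g_j\le m\}$ and $\{g_j\ge m+1\}$. A \emph{cell} is a set of cuts which belong to distinct rows. A set $A\subset\{0,1\}^d$ \emph{shatters} a cell if, however we choose one side of each cut, $A$ meets the intersection of the chosen sides. Every nonempty set shatters the empty cell. We will bound the number of cells shattered by $\{0,1\}^d$ from below and from above.

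\medskip\noindent{\em Splitting a set.}
Suppose that row $i$ resolves at least $1/8$ of the ordered pairs in a nonempty set $A'$. We claim that there are nonempty sets $A'',B\subset A'$, on opposite sides of a cut in row $i$, with
\begin{equation}\label{eq:split}
|B|\le|A'|/2,\qquad\sqrt{|A''|}+\sqrt{|B|}\ge\sqrt{|A'|}.
\end{equation}
Since $\sum_{p\le P}|U_{ip}|\,2^{-2p-8}<1/8$, some probe $j$ in row $i$ resolves a fraction at least $2^{-2P-8}$ of the pairs. Regard $g=g_j$ as a random variable under the uniform measure on $A'$, and let $a$ be a median. Then $\Pr\{|g-a|\ge L+1\}\ge2^{-2P-9}$. The two tails can be treated in the same way, so assume that
\[
\Pr\{g\ge a+L+1\}\ge2^{-2P-10}\ge2^{-2^L}.
\]
Let $q_l=\Pr\{g>\lceil a\rceil+l\}$. Then $q_0\le1/2$ and $q_L\ge2^{-2^L}$, so $q_{l+1}\ge q_l^2$ for some $0\le l<L$. Put $m=\lceil a\rceil+l$, and take $A''=A'\cap\{g\le m\}$ and $B=A'\cap\{g>m+1\}$. Their relative sizes are $1-q_l\ge1/2$ and $q_{l+1}\in(0,1/2]$. Finally
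\[
\sqrt{1-q_l}+\sqrt{q_{l+1}}\ge(1-q_l)+q_l=1,
\]
which proves the claim.

\medskip\noindent{\em Bounding the number of cells from below.}
For a set $I$ of rows, let $s(A,I)$ be the number of cells which are shattered by $A$ and use no row of $I$. Put $\alpha=1/136$ and $a_0=2^de^{-\alpha d}$. We prove by induction on $|A|$ that
\begin{equation}\label{eq:ind}
s(A,I)\ge\sqrt{|A|/a_0}\qquad\text{whenever }0<|A|\le2^d(15/16)^{|I|}.
\end{equation}
If $|A|\le a_0$, the empty cell suffices. Suppose that $|A|>a_0$. Then $|I|\le16\alpha d$.

Let $b_i$ be the mean of $\omega_i$ over $A$. Subadditivity of entropy and Pinsker's inequality give $2\sum_i(b_i-1/2)^2\le\ln(2^d/|A|)\le\alpha d$. The mean Hamming distance of a pair in $A$ is therefore
\[
\sum_i2b_i(1-b_i)=\frac d2-2\sum_i(b_i-1/2)^2\ge\Big(\frac12-\alpha\Big)d.
\]
By \eqref{eq:resolve}, the mean number of rows outside $I$ which resolve the pair is at least $(1/2-\alpha-1/8-16\alpha)d=d/4$. So some row $i\notin I$ resolves at least $1/4$ of the pairs in $A$. It then resolves at least $1/8$ of the pairs in any $A'\subset A$ with $|A'|\ge(15/16)|A|$.

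We now split repeatedly in this one row. Let $A_0=A$. As long as $|A_{l-1}|\ge(15/16)|A|$, apply \eqref{eq:split} to $A_{l-1}$. Call the resulting cut $c_l$, and put $A_l=A''$ and $B_l=B$. The process stops after some number $r\ge1$ of steps, and we put $B_{r+1}=A_r$. The sets $B_1,\dots,B_{r+1}$ are nonempty, each has at most $(15/16)|A|$ elements, and
\[
\sum_{l=1}^{r+1}\sqrt{|B_l|}\ge\sqrt{|A|}.
\]
If $l<l'$, then $B_l$ and $B_{l'}$ lie on opposite sides of $c_l$. The cuts $c_1,\dots,c_r$ are distinct, because $A_l$ lies on one side of $c_l$ but meets both sides of every later cut.

Consider a cell which uses no row of $I\cup\{i\}$. Suppose that among the sets $B_l$ it is shattered by exactly $B_{l_1},\dots,B_{l_q}$, where $q\ge1$ and $l_1<\dots<l_q$. Then $A$ shatters this cell, and also the $q-1$ cells obtained by adding one of the cuts $c_{l_1},\dots,c_{l_{q-1}}$. Different original cells give disjoint families of cells. Hence, by the induction hypothesis,
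\[
s(A,I)\ge\sum_{l=1}^{r+1}s(B_l,I\cup\{i\})\ge\sum_{l=1}^{r+1}\sqrt{|B_l|/a_0}\ge\sqrt{|A|/a_0}.
\]
This proves \eqref{eq:ind}. In particular $\{0,1\}^d$ shatters at least $e^{\alpha d/2}$ cells.

\medskip\noindent{\em Bounding the number of cells from above.}
The \emph{support} $S$ of a cell is its set of probes, and the \emph{weight} of $S$ is $n(S)=\sum_{j\in S}p_j$. Let $S\neq\emptyset$ be the support of a shattered cell $\{(j,m_j):j\in S\}$. Let $K\subset\R^S$ be the convex hull of the vectors $(g_j(\omega))_{j\in S}$.

Choosing sides according to the signs of a linear functional shows that the support function of $K$ dominates that of the cube $\prod_j[m_j,m_j+1]$. So $K$ contains this cube. The probes $j=(i,p,u)$ of $S$ lie in distinct rows, and we may use $u_i=\sqrt{p/n(S)}\,u$ in the definition of $W(Y)$, with zero in the remaining rows. These two observations give
\[
\frac{n(S)}2\le\E\max_{z\in K}\sum_{j\in S}\epsilon_jp_jz_j\le\frac{\sqrt{n(S)}\,W(Y)}{\gamma}.
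\]
With $n_0=4W(Y)^2/\gamma^2$ it follows that
\begin{equation}\label{eq:weight}
n(S)\le n_0,\qquad\E\max_{z\in K}\sum_{j\in S}\epsilon_jp_jz_j\le n_0/2.
\end{equation}
Since more than one cell is shattered, such an $S$ exists, and so $n_0\ge1$.

Different cells with support $S$ give cubes with disjoint interiors. The number of shattered cells with this support is therefore at most $\vol(K)$. Let $D=K-K$, let $D^\circ$ be its polar, and put $s=|S|$. If $\zeta$ is uniform on $[-1,1]^S$, then \eqref{eq:weight} and the scalar contraction principle give $\E\max_{z\in D}\ip\zeta z\le n_0$. Thus $\zeta\in2n_0D^\circ$ with probability at least $1/2$, and $\vol(D^\circ)\ge n_0^{-s}/2$. The Blaschke--Santal\'o inequality bounds $\vol(D)\vol(D^\circ)$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/s)^s$. Hence
\[
\vol(K)\le\vol(D)\le2\,(2\pi en_0/s)^s\le2e^{2\pi n_0}.
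\]

It remains to count supports. Fix a universal $\tau\in(0,1/2)$ with $\sum_{p\ge1}32(2\tau)^p\le\alpha/4$. The number of supports of weight at most $n_0$, including the empty one, is at most
\[
\tau^{-n_0}\sum_S\tau^{n(S)}\le\tau^{-n_0}\Big(1+\sum_{p\ge1}32\cdot2^p\tau^p\Big)^d\le\tau^{-n_0}e^{\alpha d/4}.
\]

\medskip\noindent{\em Comparing the bounds.}
We have shown that $e^{\alpha d/2}\le2e^{2\pi n_0}\tau^{-n_0}e^{\alpha d/4}$. Since $n_0\ge1$, this gives $d\le Cn_0$, that is, $\gamma\sqrt d\le CW(Y)$. The theorem follows because $L+1\le C\ln(e\theta)$.
\end{proof}

For $Z\subset\R^N$, let $v(Z,\Delta)$ be the largest size of a set $I\subset\{1,\dots,N\}$ which admits levels $(a_i)_{i\in I}$ with the following property. For each $\omega\in\{0,1\}^I$ there is $z\in Z$ with $z_i\le a_i$ where $\omega_i=0$, and $z_i\ge a_i+\Delta$ where $\omega_i=1$. The next result is \cite[Theorem 1.2]{RV} combined with Dudley's inequality.

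\begin{theorem}[Rudelson and Vershynin]\label{thm:RV}
For every bounded $Z\subset\R^N$,
\[
\E\sup_{z\in Z}\sum_{i=1}^N\epsilon_iz_i\le C\sqrt N\int_0^\infty\sqrt{v(Z,\Delta)}\,d\Delta.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $\Rlin(\F,\x)$ is finite, so that $\F$ is bounded on the sample. Let $Z=\{(h_i(f(x_i)))_{i\le N}:f\in\F\}$. Since the $h_i$ are $1$-Lipschitz, the functions which witness $v(Z,\Delta)=d\ge1$ give a set $Y$ as in Theorem \ref{thm:shatter}, and $W(Y)\le\sqrt N\Rlin(\F,\x)$. Hence
\[
v(Z,\Delta)\le\min\{N,\Lambda^2/\Delta^2\},\qquad\Lambda=C\,\theta\ln(e\theta)\sqrt N\,\Rlin(\F,\x).
\]
In particular $v(Z,\Delta)=0$ for $\Delta>\Lambda$. The integral in Theorem \ref{thm:RV} is thus at most $\Lambda(1+\ln\sqrt N)$. Dividing by $N$ completes the proof.
\end{proof}

\subsection{The Lower Bounds}

All three parts of Theorem \ref{thm:lower} use one construction. Let $\xi$ be a symmetric random vector with $\|\xi\|=\rho$, where $1\le\rho\le\sqrt T$. Let $\mathcal{X}=E^M$, and let $\F$ consist of the $M$ projections $f_j(x)=x^j$. An input has independent components distributed as $b\xi$, where $b$ is uniform on $\{0,1\}$ and independent of $\xi$. The sample $\x$ consists of $N$ independent inputs. We assume that
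\begin{equation}\label{eq:M}
\rho^2\ln(256NT)\le\ln M\le N,
\end{equation}
and we put $\lambda=\sqrt{\ln M}$.

\begin{lemma}\label{lem:table}
Let $\mathcal{U}$ be a set of sequences $u$ with $\sum_i\|u_i\|_*^2\le1$. Suppose that $\E\cosh(\lambda\ip{u_i}{\xi})\le\exp(\lambda^2\|u_i\|_*^2)$ for all $u\in\mathcal{U}$ and all $i$. Then
\[
\E_{\x}\sup_{u\in\mathcal{U}}\E_\epsilon\max_{j\le M}\sum_i\epsilon_i\ip{u_i}{x_i^j}\le9\lambda.
\]
\end{lemma}

\begin{proof}
Take a $1/(\rho\sqrt N)$-net of $\mathcal{U}$ in the norm $(\sum_i\|u_i\|_*^2)^{1/2}$, with at most $(3\rho\sqrt N)^{NT}\le M^{NT}$ points. Replacing $u$ by a nearest point of the net changes each sum by at most $1$.

For $u$ in the net put $S_j=\sum_i\epsilon_i\ip{u_i}{x_i^j}$ and $Z_j=\E_\epsilon e^{\lambda S_j}$. The $Z_j$ are independent, and $\E Z_j\le e^{\lambda^2}=M$. Call $j$ exceptional for $u$ if $Z_j>M^3$. This has probability at most $M^{-2}$, so the probability of more than $NT$ exceptional indices is at most $M^{-NT-1}$. With probability at least $1-1/M$, every point of the net has at most $NT$ exceptional indices.

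On this event we treat the two kinds of index separately. Each $S_j$ has variance at most $\rho^2$ given $\x$, so
\[
\E_\epsilon\max_jS_j\le\rho\sqrt{2\ln(NT+1)}+\lambda^{-1}\ln(1+M^4)\le7\lambda.
\]
The supremum over $\mathcal{U}$ is then at most $8\lambda$. It is always at most $\sqrt2\rho\lambda$, so the complementary event contributes at most $\sqrt2\rho\lambda/M\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The recession function of the convex function $h$ is
\[
h_\infty(v)=\lim_{s\to\infty}h(sv)/s=\sup_z\big(h(z+v)-h(z)\big).
\]
Since $h$ generates the norm, $\max\{h_\infty(v),h_\infty(-v)\}=\|v\|$. The i.i.d.\ variables $a_{ij}=h_\infty(x_i^j)$ therefore equal $0$ with probability at least $1/2$, and $\rho$ with probability at least $1/4$. An independent copy $a'$ satisfies $\E|a_{ij}-a'_{ij}|\ge\rho/4$. By symmetry and Jensen's inequality,
\[
2\,\E\max_j\sum_i\epsilon_ia_{ij}\ge\E\max_j\sum_i\epsilon_{ij}|a_{ij}-a'_{ij}|\ge\frac\rho4\,\E\max_j\sum_i\epsilon_{ij}\ge c\rho\sqrt{N\ln M}.
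\]
The last step is the standard estimate for the maximum of $M$ independent Rademacher sums, valid for $2\le M\le e^N$. Thus
\begin{equation}\label{eq:strong}
\E\,R(h_\infty\circ\F,\x)\ge c\rho\lambda/\sqrt N.
\end{equation}
As $s\to\infty$ we have $R(h\circ(s\F),\x)/s\to R(h_\infty\circ\F,\x)$, while $\Rlin$ and $\Rflat$ are homogeneous. It is therefore enough to prove (i) and (ii) for $h_\infty$.

(i) Let $\xi$ be admissible with $\rho=\theta$. Multiplying by a random sign makes it symmetric. Since $\theta^2\le T$, the assumption on $N$ allows us to choose $M$ as in \eqref{eq:M}.

If $\E e^{X^2}\le e$, then $\E\cosh(sX)\le e^{s^2}$ for all $s$. For $s^2\le2$ this follows from $\cosh(sX)\le e^{s^2X^2/2}$ and Jensen's inequality. For $s^2\ge2$ it follows from $|sX|\le s^2/4+X^2$. So Lemma \ref{lem:table} applies to the set of all $u$ with $\sum_i\|u_i\|_*^2\le1$, and
\begin{equation}\label{eq:weak}
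\E\,\Rlin(\F,\x)\le9\lambda/\sqrt N.
\end{equation}
By \eqref{eq:strong} and \eqref{eq:weak}, some sample has $R(h_\infty\circ\F,\x)>c\theta\Rlin(\F,\x)$. The functions do not all agree on this sample, so $\Rlin(\F,\x)>0$.

(ii) Let $\xi=\pm\sqrt TJ$, with $J$ as in \eqref{eq:john} and a random sign. Then $\rho=\sqrt T$ and $\E\ip u\xi^2\le\|u\|_*^2$. The assumption on $N$ allows us to satisfy \eqref{eq:M} with $\ln M\le N/T$. If $\|u_i\|_*\le1/\sqrt N$, then $|\lambda\ip{u_i}\xi|\le1$. Since $\cosh s\le1+s^2$ on $[-1,1]$, Lemma \ref{lem:table} applies to these sequences and gives $\E\,\Rflat(\F,\x)\le9\lambda/\sqrt N$. We conclude as in (i).

(iii) Use the construction of (i) with the given $M$, so that \eqref{eq:weak} holds. The variables $\beta_j(x)=2\|x^j\|/\theta-1$ are independent uniform signs. Put $\eta=\lambda/\sqrt{8N}$. Under the $j$-th distribution the label is $y=\|x^j\|$ with probability $(1+\eta)/2$, and $y=\theta-\|x^j\|$ otherwise.

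For any predictor $g$, write $\min\{\|g(x)\|,\theta\}=\theta(1+a(x))/2$, where $|a|\le1$. Its risk is at least $(\theta/2)(1-\eta\,\E[a\beta_j])$, and the risk of $f_j$ is $(\theta/2)(1-\eta)$. Its excess risk is thus at least $(\theta\eta/2)(1-\E[a\beta_j])$.

Draw $j$ uniformly, and let $\pi$ be its posterior distribution given the training data. For every $a$ with $|a|\le1$,
\[
\sum_j\pi_j\E[a\beta_j]\le\Big(\sum_j\pi_j^2\Big)^{1/2}\le\big(\max_j\pi_j\big)^{1/2}.
\]
Each of the $M$ distributions has relative entropy at most $\eta^2$ with respect to the one with an independent uniform label in $\{0,\theta\}$. Fano's inequality and $M\ge256$ give
\[
\E\max_j\pi_j\le\frac{N\eta^2+\ln2}{\ln M}\le\frac14.
\]
The excess risk, averaged over $j$ and the data, is therefore at least $\theta\eta/4\ge\theta\lambda/(12\sqrt N)$.
\end{proof}

\subsection{Euclidean Subspaces}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
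We use two observations. First, if $a_1\ge\dots\ge a_D\ge0$, then $\sum_sa_s^2\le\ln(eD)\max_ssa_s^2$. So some $s$ satisfies
\begin{equation}\label{eq:top}
a_1+\dots+a_s\ge\Big(\frac{s\sum_ta_t^2}{\ln(eD)}\Big)^{1/2}.
\end{equation}
Second, let $U_1,U_2,\dots\subset B_*$ be finite, and let $\xi$ be admissible with $\|\xi\|=\theta$. The expectation of $\sum_s2^{-s}|U_s|^{-1}\sum_{u\in U_s}\exp(\ip u\xi^2)$ is at most $e$. Hence there is a vector $v$ with $\|v\|=\theta$ and
\begin{equation}\label{eq:small}
\ip uv^2\le1+\ln(2^s|U_s|)\qquad\text{for all $s$ and all }u\in U_s.
\end{equation}

\medskip\noindent{\em Unconditional norms.}
For each set of $s$ coordinates, take a $1/2$-net of the vectors in $B_*$ supported on it. Let $U_s$ be the union of these nets, so that $|U_s|\le(5T)^s$. For the vector $v$ of \eqref{eq:small}, every $u\in B_*$ with at most $s$ nonzero entries satisfies $|\ip uv|\le C\sqrt{s\ln(eT)}$.

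Let $G=(g_tv_t)_{t\le T}$, with independent standard normal $g_t$. By sign invariance and Jensen's inequality, $\E\|G\|\ge\sqrt{2/\pi}\,\theta$. By \eqref{eq:DM}, some $u\in B_*$ has $\sum_tu_t^2v_t^2\ge c\theta^2/k$. Changing signs of entries of $u$, or replacing entries by zero, keeps $u$ in $B_*$. Applying \eqref{eq:top} to the decreasing rearrangement of $|u_tv_t|$, we find $s$ with
\[
c\,\theta\sqrt{\frac{s}{k\ln(eT)}}\le C\sqrt{s\ln(eT)}.
\]
This is the first claim.

\medskip\noindent{\em Matrix norms.}
A matrix of rank at most $s$ in $B_*$ has the form $PDQ^\top$, where $P$ and $Q$ have $s$ orthonormal columns and $D$ is diagonal with dual norm at most one. Take $1/12$-nets for $P$ and $Q$ in the operator norm, and for $D$ in the dual norm. Their products form a $1/4$-net $U_s$ of these matrices, with $|U_s|\le25^{3ms}$. The error of approximation is a sum of two matrices of rank at most $s$ and dual norm at most $1/4$. So the supremum of a linear functional over these matrices is at most twice its maximum over $U_s$. For the matrix $v$ of \eqref{eq:small}, every $u\in B_*$ of rank at most $s$ therefore satisfies $|\ip uv|\le C\sqrt{ms}$.

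Let $\Gamma$ be a standard Gaussian matrix and put $G=\Gamma v$. By rotation invariance, $\E(\Gamma^\top\Gamma)^{1/2}$ is a multiple of the identity. The multiple is the mean singular value of $\Gamma$, which is at least $c\sqrt m$. Hence
\[
\E\|G\|=\E\|(\Gamma^\top\Gamma)^{1/2}v\|\ge c\sqrt m\,\theta.
\]
Write $s_t(\cdot)$ for the singular values in decreasing order. By von Neumann's trace inequality, $\E\ip uG^2\le\sum_ts_t(u)^2s_t(v)^2$. By \eqref{eq:DM}, this sum is at least $cm\theta^2/k$ for some $u\in B_*$. Apply \eqref{eq:top} to $a_t=s_t(u)s_t(v)$. The matrix with the singular vectors of $v$ and the $s$ largest singular values of $u$ belongs to $B_*$, so
\[
c\,\theta\sqrt{\frac{ms}{k\ln(em)}}\le C\sqrt{ms}.
\]
This is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
The inequality $\theta\ge c\sqrt k$ was shown in Section \ref{sec:3}.

\medskip\noindent{\em The upper bound.}
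Let $\xi$ be admissible with $\|\xi\|=\theta$, and put $\Sigma=\E\xi\xi^\top$. A centered Gaussian vector $G$ with covariance $\Sigma$ has $\sigma(G)\le1$, so $\E\|G\|\le C\sqrt k$ by \eqref{eq:DM}. By Sudakov's inequality, for each $r>0$ the ball $B_*$ has an $r$-net $U\subset B_*$ in the seminorm $|\Sigma^{1/2}u|$ with $\ln|U|\le Ck/r^2$. Since $\xi$ lies in the range of $\Sigma$ almost surely,
\[
\|\xi\|\le\max_{u\in U}\ip u\xi+r\,|\Sigma^{-1/2}\xi|,
\]
where the inverse is taken on that range. Now $\E|\Sigma^{-1/2}\xi|^2\le T$, and \eqref{eq:max} gives $\theta\le1+C\sqrt k/r+r\sqrt T$. Take $r=(k/T)^{1/4}$.

\medskip\noindent{\em Constructing the norm.}
Put $\rho=(\kappa T)^{1/4}/2$, so that $1/4\le\rho^2\le T/4$. Let $M=\lceil e^{\rho^2}\rceil$, and draw independent uniform vectors $z_1,\dots,z_M\in\{-1,1\}^T$. We use the bound $\E\exp(\ip{z_j}{a}^2/4)\le\sqrt2$, valid for $|a|\le1$. We need two properties of these vectors.

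For the first, put
\[
S_j=\frac1M\sum_{l=1}^M\exp\big(\rho^2\ip{z_j}{z_l}^2/T^2\big),\qquad\mathcal{J}=\{j:S_j\le10\}.
\]
Since $\E S_j\le1+\sqrt2$, each index belongs to $\mathcal{J}$ with probability at least $3/4$. So $|\mathcal{J}|\ge M/2$ with probability at least $1/2$.

For the second, let $g$ be a standard Gaussian vector in $\R^T$. Take a $1$-net, in the Frobenius norm, of the $T\times T$ matrices of Frobenius norm at most $\sqrt T$. It needs at most $(3\sqrt T)^{T^2}\le4^{T^3}$ points. Call $j$ exceptional for a point $A$ of the net if
\[
\E_g\exp\Big(\frac{\ip{z_j}{Ag}^2}{4|Ag|^2}\Big)>2M^2,
\]
with the convention $0/0=0$. For fixed $A$ these events are independent, and each has probability at most $M^{-2}$. The probability that some $A$ has $4T^3$ or more exceptional indices is at most $4^{T^3}M^{-4T^3}\le1/4$.

Fix vectors for which $|\mathcal{J}|\ge M/2$ and every point of the net has fewer than $4T^3$ exceptional indices. Put $u_j=\rho z_j/T$, so that $|u_j|\le1$, and define
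\[
\|v\|=\max\Big\{\|v\|_\infty,\ \max_{j\in\mathcal{J}}|\ip{u_j}{v}|\Big\}.
\]
The dual ball is the symmetric convex hull of the coordinate vectors and the $u_j$ with $j\in\mathcal{J}$.

\medskip\noindent{\em Bounding the factor.}
Let $\xi=z_l/2$, with $l$ uniform on $\mathcal{J}$. For a coordinate vector $u$ we have $\E\exp(\ip u\xi^2)=e^{1/4}$. For $j\in\mathcal{J}$, Jensen's inequality gives $\E\exp(\ip{u_j}\xi^2)\le(2S_j)^{1/4}\le20^{1/4}<e$. By convexity in $u$, the vector $\xi$ is admissible. Since $\|\xi\|\ge\rho/2$, Lemma \ref{lem:dom} gives $\theta\ge c(\kappa T)^{1/4}$.

\medskip\noindent{\em Bounding the Dvoretzky dimension.}
Let $G=A'g$ be a centered Gaussian vector with $\sigma(G)\le1$. Its coordinates have variance at most one. So $\E\|G\|_\infty\le\sqrt{2\ln(2T)}$, and $A'$ is within Frobenius distance one of a point $A$ of the net. Replacing $A'$ by $A$ changes $\E\max_{j\in\mathcal{J}}|\ip{u_j}{G}|$ by at most one. Moreover $\ip{u_j}{Ag}$ has variance at most $4$ for $j\in\mathcal{J}$.

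The exceptional indices in $\mathcal{J}$ therefore contribute at most $2\sqrt{2\ln(8T^3)}$. For the remaining indices, the Cauchy--Schwarz and Jensen inequalities give
\[
\E\max_j|\ip{u_j}{Ag}|\le\frac\rho T\big(\E|Ag|^2\big)^{1/2}\big(4\ln(2M^3)\big)^{1/2}\le\frac{C\rho^2}{\sqrt T}\le C\sqrt\kappa.
\]
Since $\kappa\ge\ln(eT)$, we conclude that $\E\|G\|\le C\sqrt\kappa$ whenever $\sigma(G)\le1$. Some such vector has $\E\|G\|\ge c\sqrt k$, and so $k\le C\kappa$.
\end{proof}

\end{document}
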